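# Sharp Sparsity Conditions and a Computational Barrier for Debiased Prediction with Non-sparse Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased Lasso methods return one coefficient vector, which can then be applied to any new covariate vector, or loading. Suppose that the target vector has $s_0$ nonzero entries and each column of the inverse Hessian has $s_1$. Liang and Tan (2025) obtained root-$n$ predictions for all loadings when $s_1\sqrt{s_0}\log p=o(\sqrt n)$ in linear models, and when $s_1s_0\log p=o(\sqrt n)$ in generalized linear models. We determine which conditions are necessary. In linear models of sufficiently large polynomial dimension, the minimax error of one vector at its worst loading is of exact order $n^{-1/2}+s_1\sqrt{s_0}\log p/n$. A new estimator attains this rate in misspecified generalized linear models. For weakly correlated covariates the rate is different, and a computational barrier appears. If $s_0=s_1$, root-$n$ prediction is possible up to sparsity $n^{2/5}$, but under a planted clique hypothesis it is possible in polynomial time only up to $n^{1/3}$.

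## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. For a loss $\phi(y,t)$ convex in $t$, write $\phi_k$ for its $k$th derivative in $t$, and define
$$\bar\beta=\operatorname{argmin}_\beta E\phi(Y,X^T\beta),\qquad H=E[\phi_2(Y,X^T\bar\beta)XX^T],\qquad M^*=H^{-1}.$$
No regression model is assumed correct. We call this the generalized linear model (GLM) setting. The linear model (LM) setting has $\phi=(y-t)^2/2$ and $H=\Sigma=EXX^T$.

Liang and Tan (2025) estimate the prediction $\xi^T\bar\beta$ by $\xi^T\hat b$, where
$$\hat b=\hat\beta-\hat M\,\frac1n\sum_{i=1}^nX_i\phi_1(Y_i,X_i^T\hat\beta),\tag{1}$$
$\hat\beta$ is a Lasso estimator and $\hat M$ estimates $M^*$. The vector $\hat b$ is computed once and serves every future loading. Their sparsity conditions, however, are stronger than those needed for single coefficients. We ask whether any vector, of the form (1) or not, can do better.

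For a class $\mathcal Q$ of distributions, define
$$R(\hat b,\mathcal Q)=\sup_{P\in\mathcal Q}\ \sup_{\|\xi\|_2=1}\big[E_P\{\xi^T(\hat b-\bar\beta)\}^2\big]^{1/2},\qquad R^*(\mathcal Q)=\inf_{\hat b}R(\hat b,\mathcal Q).$$
Randomized estimators are allowed. The supremum over $\xi$ is outside the expectation, so the risk is of order $n^{-1/2}$ in an LM with known $\Sigma$. Fix a constant $K\ge3$.

**Assumption 1.** The functions $|\phi_2|,|\phi_3|,|\phi_4|$ are bounded by $K$, as for the squared and logistic losses. The vector $X$ and the variable $\phi_1(Y,X^T\bar\beta)$ have sub-gaussian norms at most $K$. Moreover, $\lambda_{\min}(H)\ge1/K$ and $\|\bar\beta\|_2\le K$.

We use four classes.

- $\mathcal P$: Assumption 1 holds, $\|\bar\beta\|_0\le s_0$, and every column of $M^*$ has at most $s_1$ nonzero entries.
- $\mathcal P_1$: the members of $\mathcal P$ with $\|H\|_1\le K$, where $\|\cdot\|_1$ is the largest absolute column sum. This is the weakly correlated class.
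- $\mathcal G$: the LM members of $\mathcal P$ in which $X\sim N(0,\Sigma)$, the spectrum of $\Sigma$ lies in $[1/2,2]$, and $Y-X^T\bar\beta$ is independent centered Gaussian noise with variance in $[1/2,1]$.
- $\mathcal G_1$: the members of $\mathcal G$ with $\|\Sigma-I\|_1\le1/2$.

Put
$$\lambda_n=\sqrt{\frac{\log p}n},\qquad\tau_n=\frac{\log p}{\sqrt n},\qquad r_n(x)=\frac{\sqrt{s_0s_1x}}{n}.$$

**Assumption 2.** $p\ge n$ and $\max\{s_0,\ s_1\sqrt{\log(es_0)}\}\,\tau_n\to0$.

Apart from the factor $\sqrt{\log(es_0)}$, this is the usual condition for debiasing each single coefficient.

**Proposition 1.** *Consider the LM setting under Assumption 2, with $n^3\le p\le n^{O(1)}$.*

*(i) The minimax rate is*
$$R^*(\mathcal P)\asymp R^*(\mathcal G)\asymp\frac1{\sqrt n}+\frac{s_1\sqrt{s_0}\log p}{n}.$$

*(ii) For weakly correlated covariates,*
$$n^{-1/2}+r_n(s_1\wedge\sqrt{s_0})\ \lesssim\ R^*(\mathcal G_1)\ \le\ R^*(\mathcal P_1)\ \lesssim\ n^{-1/2}+r_n(s_1\wedge\sqrt{s_0})\log p .$$

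*(iii) A polynomial-time estimator has risk $O\{n^{-1/2}+r_n(s_1\wedge s_0)\log p\}$ over $\mathcal P_1$. If $p\ge n^8$ and the planted clique hypothesis in Assumption 3 holds, no polynomial-time estimator improves this by a power of $n$, even over $\mathcal G_1$.*

**Proposition 2.** *All three upper bounds hold in the misspecified GLM setting. In particular, if $p\ge n$ and $\max\{s_0,s_1\sqrt{s_0}\}\tau_n\to0$, one polynomial-time vector gives valid Wald intervals, with the sandwich variance, for every loading at which that variance is nondegenerate.*

Both propositions follow from Theorems 1–4. When $s_0=s_1$, the largest sparsity permitting root-$n$ prediction is as follows, up to factors $n^{o(1)}$.

| Procedure | Class | Threshold |
|---|---|---|
| A separate estimator for each loading (known) | $\mathcal G$ | $n^{1/2}$ |
| One vector | $\mathcal G$ or $\mathcal P$ | $n^{1/3}$ |
| One vector | $\mathcal G_1$ or $\mathcal P_1$ | $n^{2/5}$ |
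| One vector in polynomial time, under Assumption 3 | $\mathcal G_1$ or $\mathcal P_1$ | $n^{1/3}$ |

### 1.1 Related works and comparison

Debiasing of single coefficients is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). For dense loadings, Liang and Tan (2025) require $\max\{s_0,s_1\sqrt{s_0}\}\tau_n\to0$ in LM and $\max\{s_0\sqrt{\log n},s_1s_0\}\tau_n\to0$ in GLM. They give no lower bounds. Proposition 1(i) shows that their LM rate is optimal under eigenvalue conditions, including its logarithm. Proposition 2 removes the extra factor $\sqrt{s_0}$ in GLM, using one more derivative of the loss.

Cai and Guo (2017), Cai, Cai and Guo (2021) and Xie and Huang (2026) study procedures that are given $\xi$. In a correct LM with $s_0\tau_n\to0$, such procedures need no sparsity of $\Sigma^{-1}$. The computational barriers of Xie and Huang concern $s_0\gg\sqrt n/\log p$. Our lower bounds hold where every individual loading is both statistically and computationally easy. Asking one estimator to serve many functionals is a form of the plug-in property of Bickel and Ritov (2003).

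Several tools are borrowed.

- Sparse priors preserving the variance of $Y$ come from Ingster, Tsybakov and Verzelen (2010). Overlap calculations for bias appear in Derumigny and Schmidt-Hieber (2023).
- Random bipartite covariance priors appear in Cai and Zhou (2012).
- The expansion in Lemma 2 follows work on shuffled samples (Bai and Hsing, 2005; Han and Niles-Weed, 2024).
- The Gaussian conversion and random rotation in Section 4.4 follow Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).
- Thresholding entrywise estimates of a precision matrix follows Ren et al. (2015).
- Step 4 of Algorithm 1 is Blackwell approachability with an exponential potential (Cesa-Bianchi and Lugosi, 2006). Sequential debiasing weights were used by Deshpande et al. (2018).

### 1.2 Organization and notation

Section 2 gives the lower bounds, Section 3 the estimators, and Section 4 the proofs. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. The largest operator norm of a $k\times k$ submatrix is $\|\cdot\|_{(k)}$. Positive constants $c,C$ depend at most on $K$ and the tuning constants. All statements concern sufficiently large $n$.

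## 2 Limits of debiased prediction in LM settings

### 2.1 High-level ideas

The risk bounds the Euclidean norm of the bias vector. Our argument has two steps.

**First step.** A good estimator cannot shrink even a very small isolated coefficient. Undetectable coefficients can be replicated $s_0$ times, so each must have small bias. The bias is analytic in the coefficient, and its derivative at zero is therefore small too.

**Second step.** We create many *satellites*: covariates with coefficient zero that are slightly correlated with $Y$ through other covariates. If these connections are hidden, each satellite looks like an isolated small coefficient. The estimator then gives it a nonzero mean, and these biases accumulate along one dense loading.

The three theorems hide the connections in different ways. In Theorem 1, a sparse tree spreads each signal over many covariates, which can carry many undetectable edges. Weak correlation rules out this spreading. In Theorem 2, a satellite can then be attached to only about $\sqrt{s_0}$ signals. Attaching it to more creates a detectable biclique, which Theorem 3 hides computationally.

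### 2.2 Statistical and computational lower bounds

**Theorem 1.** *Under Assumption 2 and $p\ge n^3$,*
$$R^*(\mathcal G)\ge c\{n^{-1/2}+r_n(s_1)\log n\}.$$

**Theorem 2.** *Under Assumption 2 and $p\ge n^3$,*
$$R^*(\mathcal G_1)\ge c\{n^{-1/2}+r_n(s_1\wedge\sqrt{s_0})\}.$$

For the computational bound, consider a binary matrix with $n$ rows whose columns form $J\le n^{3/2}$ known parts of size $n^2$. Under $H_0$ the entries are independent fair bits. Under $H_1$ we choose $\kappa=\lfloor n^{1/2-\eta}\rfloor$ rows, and one column from each part, uniformly at random. The selected entries are set to one.

**Assumption 3.** For every fixed $\eta\in(0,1/2)$ and every such sequence $J$, no randomized polynomial-time test has both error probabilities tending to zero.

Both sides of this biclique are polynomially smaller than the square root of the corresponding dimension. Assumption 3 is thus a special case of the partite bipartite planted clique conjecture ($k$-BPC) of Brennan and Bresler (2020). Algorithms are given $(p,s_0,s_1)$ and may use real arithmetic and Gaussian sampling.

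**Theorem 3.** *Suppose that Assumptions 2 and 3 hold and $n^8\le p\le n^{O(1)}$. For any fixed $\gamma\in(0,1)$, no polynomial-time estimator satisfies $R(\hat b,\mathcal G_1)\le n^{-\gamma}r_n(s_1\wedge s_0)$ for all large $n$.*

**Remark 1 (On sparsity conditions).** Suppose that $s_0\to\infty$, $s_0\tau_n\to0$ and $n^3\le p\le n^{O(1)}$. Then, with no restriction on $s_1$, a root-$n$ vector exists over $\mathcal G$ if and only if $s_1\sqrt{s_0}\tau_n=O(1)$. Indeed, if this quantity diverges along a subsequence, we can decrease $s_1$ so that it still diverges and Assumption 2 holds.

**Remark 2 (On scope).** The lower bounds concern mean squared error in the LM setting. We do not prove versions for error quantiles or for each individual GLM loss. The powers $n^3$ and $n^8$ are not optimized.

## 3 Debiased prediction and inference in misspecified GLM settings

### 3.1 High-level ideas

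With sample splitting, the leading bias of (1) is $(\hat M-M^*)H(\bar\beta-\hat\beta)$. Evaluating the Hessian at $\hat\beta$ can perturb its entries by order $\sqrt{s_0}\lambda_n$. This produces the extra factor in the GLM condition of Liang and Tan.

To first order, each such perturbation is a linear functional of $\bar\beta-\hat\beta$, so it can itself be debiased. Doing so estimates every entry of $M^*$ at rate $\lambda_n$.

### 3.2 Debiased prediction with cross-fitting

Divide the sample into six equal folds, discarding at most five observations, and let $\hat E_l$ be the average over fold $l$. The tuning constants $A_1,\ldots,A_5$ are sufficiently large and are chosen in order. A program with no solution returns zero.

**Algorithm 1.**

1. On fold 1, compute the Lasso with penalty $A_1\lambda_n$. Keep its $s_0$ largest entries and project onto the Euclidean ball of radius $K$, giving $\hat\beta$. Write $\hat\phi_k=\phi_k(Y,X^T\hat\beta)$.
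2. Let $\hat H=\hat E_2[\hat\phi_2XX^T]$. For each $j$, let $v_j$ minimize $\|v\|_1$ subject to $\hat Hv-e_j=x+y$ for some $\|x\|_\infty\le A_2\lambda_n$ and $\|y\|_2\le A_2\sqrt{s_0}\lambda_n$. Put $Z_j=v_j^TX$.
3. For $j\le k$, soft-threshold $\hat E_3[\hat\phi_3Z_jZ_kX]$ at $A_3\lambda_n$, giving $\hat g_{jk}$.
4. For each $g=\hat g_{jk}$, pass through fold 4 starting from $D_0=0$. Let $Q_t$ be the value of $\hat\phi_2XX^T$ at its $t$th observation, and set
$$w_t=\sinh(\lambda_nD_{t-1}),\qquad u_t=2K\|g\|_2\frac{w_t}{\|w_t\|_2},\qquad D_t=D_{t-1}+g-Q_tu_t .$$
Here $\sinh$ acts entrywise and $0/0=0$. Let $\bar u_{jk}$ be the average of the $u_t$.
5. Form the symmetric matrix with entries
$$T_{jk}=e_k^Tv_j+e_j^Tv_k-\hat E_5[\hat\phi_2Z_jZ_k-\hat\phi_1\bar u_{jk}^TX].$$
Soft-threshold its entries at $A_4\lambda_n$, giving $\hat M$.
6. Reset $\hat M=0$ if $\|\hat M\|_2>2K$. Return
$$\hat b=\hat\beta-\hat M\hat E_6[\hat\phi_1X],\qquad\hat V(\xi)=\hat E_6[(\hat\phi_1\xi^T\hat MX)^2].$$

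**Algorithm 2.** If $s_1\le\sqrt{s_0}$, use Algorithm 1. Otherwise put $k=\lceil2s_1\sqrt{s_0}\rceil$ and, before step 6, replace $\hat M$ by any symmetric $G$ satisfying
$$\|G-\hat M\|_1\le A_5s_1\lambda_n,\qquad\|G\hat H-I\|_{(k)}\le A_5\sqrt k\lambda_n.\tag{2}$$

In both algorithms we average the outputs over the six cyclic orders of the folds. Algorithm 1 runs in polynomial time. The constraint (2) involves all $k\times k$ submatrices.

### 3.3 Theoretical properties

**Theorem 4.** *Suppose that $p\ge n$ and $(s_0\vee s_1)\tau_n\to0$.*

*(i) Uniformly over $\mathcal P$, with probability at least $1-Cp^{-2}$, Algorithm 1 satisfies*
$$\|\hat M-M^*\|_{\max}\le C\lambda_n,\qquad\|\hat M-M^*\|_2\le\|\hat M-M^*\|_1\le Cs_1\lambda_n.$$

*(ii) The risk is at most $C\{n^{-1/2}+r_n(x)\log p\}$, where*

- *$x=s_1$ for Algorithm 1 over $\mathcal P$;*
- *$x=s_1\wedge s_0$ for Algorithm 1 over $\mathcal P_1$;*
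- *$x=s_1\wedge\sqrt{s_0}$ for Algorithm 2 over $\mathcal P_1$.*

*(iii) In any of these cases, suppose that $r_n(x)\log p=o(n^{-1/2})$. Then, for every deterministic sequence of loadings,*
$$\xi^T(\hat b-\bar\beta)=-\frac1n\sum_{i=1}^n\xi^TM^*X_i\phi_1(Y_i,X_i^T\bar\beta)+o_p(\|\xi\|_2/\sqrt n).$$
*If also $V=E[\{\xi^TM^*X\phi_1(Y,X^T\bar\beta)\}^2]\ge c\|\xi\|_2^2$, then $\hat V(\xi)/V\to_p1$, and the interval $\xi^T\hat b\pm z_{1-\alpha/2}\{\hat V(\xi)/n\}^{1/2}$ has limiting coverage $1-\alpha$.*

**Remark 3 (On the inverse Hessian).** The operator norm rate in Liang and Tan (2025, Lemmas 3 and 4) is $s_1\sqrt{s_0}\lambda_n$. Part (i) shows that estimating $\bar\beta$ need not affect this rate.

## 4 Proofs of main results

### 4.1 Preliminaries for the lower bounds

Write $s=s_0$, and let $\rho/\sqrt n$ be the risk of the estimator under consideration. A two-point comparison gives $\rho\ge c$. In all three proofs we may assume that $\rho\le s_1\sqrt s\log n/\sqrt n$. Assumption 2 then gives
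$$\rho\sqrt{\log(es)/s}\to0,\qquad s_1\ge n^{1/5}.\tag{3}$$

Apply a uniformly random signed permutation to the covariates before running the estimator, and undo it afterwards. This does not increase the risk. We may therefore assume that $\hat b$ is equivariant in distribution under signed permutations. In particular, $E\hat b=0$ in every Gaussian model with $\bar\beta=0$.

Let $L,L'$ be the likelihood ratios of $n$ observations from $N(0,I+\Delta)$ and $N(0,I+\Delta')$ relative to $N(0,I)$, where $\|\Delta\|_2,\|\Delta'\|_2<1$. Gaussian integration gives
$$E_0[LL']=\det(I-\Delta\Delta')^{-n/2}.\tag{4}$$

Let $P_{\Sigma,\beta}$ be the Gaussian LM with noise variance $1-\beta^T\Sigma\beta$, so that $\operatorname{Var}Y=1$. Let $L_\beta$ be its $n$-sample likelihood ratio relative to $P_{\Sigma,0}$. Whitening $X$ in (4) gives
$$E_0[L_\beta L_{\beta'}]=(1-\beta^T\Sigma\beta')^{-n}.\tag{5}$$

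**Lemma 1.** *Let $\Sigma$ have spectrum in $[1/2,2]$, and let $s\le\sqrt n$. Suppose that $\hat b$ has risk at most $\rho/\sqrt n$ over $\{P_{\Sigma,\beta}:\|\beta\|_0\le s,\ \|\beta\|_2\le1/2\}$.*

*Let $\mathcal I$ be a set of $q\ge n^{1.8}$ uncorrelated coordinates. For $j\in\mathcal I$, take $w_j\in(0,2]$ and orthonormal vectors $u_j$ such that $u_j^Te_l=0$ for $l\in\mathcal I\setminus\{j\}$. Put $\beta^j=tw_je_j/\sqrt n$ and*
$$f(t)=\frac{\sqrt n}q\sum_{j\in\mathcal I}E_{\beta^j}[u_j^T(\hat b-\beta^j)].$$

*(i) If $t^2\le(\log n)/200$, then $|f(t)|\le2\rho/\sqrt s$.*

*(ii) If $f(0)=0$ and $|t|\le1/30$, then $|f(t)|\le C|t|\rho\sqrt{\log(es)/s}$.*

**Proof.** (i) Let $S$ be a uniform $s$-subset of $\mathcal I$, and put $\beta^S=\sum_{j\in S}\beta^j$ and $\bar L_j=E_S[L_{\beta^S}\mid j\in S]$. Apply the risk bound at $\beta^S$ to the loading $\sum_{j\in S}u_j$, and average over $S$. This gives
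$$\Big|\frac{\sqrt n}q\sum_j\{E_0[\bar L_ju_j^T\hat b]-u_j^T\beta^j\}\Big|\le\frac\rho{\sqrt s}.$$

By (5), $E_0[\bar L_jL_{\beta^j}]=E_0L_{\beta^j}^2$. The quantity $E_0[L_{\beta^S}L_{\beta^{S'}}]$ has this same value when $S\cap S'=\{j\}$, and is always at most $\exp(16t^2|S\cap S'|)$. Two independent sets containing $j$ share $h$ further elements with probability at most $\{s^2/(q-1)\}^h$. Hence
$$E_0(\bar L_j-L_{\beta^j})^2\le\sum_{h\ge1}e^{16t^2(h+1)}\Big(\frac{s^2}{q-1}\Big)^h\le\frac{Cn^{0.16}s^2}q\le\frac1s.$$
Since $nE_0(u_j^T\hat b)^2\le\rho^2$, the Cauchy–Schwarz inequality proves (i).

(ii) By Mehler's formula, $t\mapsto L_{\beta^j}$ is a power series with orthogonal coefficients in $L^2(P_{\Sigma,0})$. Put $T^2=\log(es)/200$. By (5), the series has $L^2$ norm at most $(es)^{0.16}$ on the complex disc $|t|\le2T$. Thus $f$ is a linear function plus an analytic function bounded there by $\rho(es)^{0.16}$.

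Let $f_D$ be the Taylor polynomial of $f$ of degree $D=\lceil2\log(es)\rceil$. Cauchy's estimates bound $f-f_D$ and its derivative by $C\rho/s$ on $[-T,T]$. By (i), $|f_D|\le C\rho/\sqrt s$ on this interval. Bernstein's inequality for polynomials gives
$$|f_D'(t)|\le\frac{D}{\sqrt{T^2-t^2}}\max_{[-T,T]}|f_D|\le C\rho\sqrt{\frac{\log(es)}s},\qquad|t|\le T/2.$$
Since $T/2>1/30$, integrating from zero proves (ii). ∎

### 4.2 Proof of Theorem 1

The next lemma says that shuffling removes almost all information about which observations belong together.

**Lemma 2.** *Let $(W_b,V_b,\zeta_b)$, $b\le q$, be i.i.d., with $|\zeta_b|\le1$, $E[\zeta_b\mid V_b]=0$ and $\chi^2(P_{WV}\|P_W\otimes P_V)\le1/4$. Let $\pi$ be an independent uniform permutation, and put $\mathcal D=(W_1,\ldots,W_q,V_{\pi(1)},\ldots,V_{\pi(q)})$. Then*
$$E\sum_{j=1}^q\{E[\zeta_{\pi(j)}\mid\mathcal D]\}^2\le6.$$

**Proof.** Let $G_{jl}=E[\zeta_{\pi(j)}\zeta_{\pi(l)}\mid\mathcal D]$ for $j\ne l$, and $G_{jj}=0$. The sum in the statement is at most the operator norm of the conditional second moment matrix, hence at most $1+\|G\|_F$. Let $\Lambda$ be the density of $\mathcal D$ relative to $Q=P_W^q\otimes P_V^q$. Since $E\|G\|_F=E_Q\|\Lambda G\|_F$, it suffices to prove $E_Q\|\Lambda G\|_F^2\le25$.

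Let $\ell=dP_{WV}/d(P_W\otimes P_V)$ and $z=E[\zeta\mid W,V]$. Define positive operators on $L^2(P_W)$ by the kernels
$$\mathsf A(w,w')=\int\ell(w,v)\ell(w',v)\,dP_V,\qquad\mathsf B(w,w')=\int(z\ell)(w,v)(z\ell)(w',v)\,dP_V.$$
Then $\mathsf A$ is the projection onto constants plus a positive operator $\mathsf A_0$. Both $\mathsf A_0$ and $\mathsf B$ annihilate constants, and $\operatorname{tr}\mathsf A_0\le1/4$ and $\operatorname{tr}\mathsf B\le5/4$.

Write $(\Lambda G_{jl})^2$ as an average over two independent permutations $\pi,\pi'$. Integrating out the $k$th observed $V$ gives the factor $\mathsf B(W_{\pi(k)},W_{\pi'(k)})$ if $k\in\{j,l\}$, and the corresponding factor $\mathsf A$ otherwise. Integrating out the $W$'s gives a product of traces, one for each cycle of $\pi'\pi^{-1}$.

A cycle of length $t$ with no factor $\mathsf B$ contributes at most $1+4^{-t}$. If it has $k\ge1$ such factors, each $\mathsf A$ may be replaced by $\mathsf A_0$, and it contributes at most $5^k4^{-t}$ in absolute value. The product is therefore at most $25\sum_S4^{-|S|}$, summed over invariant sets $S$ containing $\pi(j)$ and $\pi(l)$.

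A uniform permutation has on average one invariant set of each size. Summing over $j\ne l$ gives $E_Q\|\Lambda G\|_F^2\le25\sum_{t\ge1}t^24^{-t}<25$. ∎

**(a) The prior.** Put
$$d=\lfloor s_1/4\rfloor,\quad h=\lceil n^{0.1}\rceil,\quad N=d^2h,\quad q=\lceil n^{1.85}\rceil,\quad\epsilon^2=10^{-6}\frac{\log n}n,\quad\theta=d\epsilon.$$
Then $h\le d$, $N\le n^{1.1}$, $\theta\to0$ and $nd^2\epsilon^4\to0$.

A *block* has $N$ leaves, divided into $d$ groups of size $dh$, and $N$ satellites. Choose $B\in\{0,\epsilon\}^{N\times N}$ uniformly subject to two constraints: each row has one nonzero entry in each group, and each column has at most $2d$ nonzero entries. The leaves and satellites are jointly centered Gaussian with precision matrix
$$\begin{pmatrix}I&-B^T\\-B&I\end{pmatrix}.$$

Above the leaves, place a tree of depth three with branching numbers $d,d,h$. A node with $k$ children equals their sum divided by $8\sqrt k$, plus independent $N(0,1)$ noise.

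The precision matrix of the whole block links only parents with children, siblings with each other, and the pairs joined by $B$. It thus has at most $4d$ nonzero entries per column. The tree applies the map $(I-F)^{-1}$, with $\|F\|_2=1/8$, to a vector with covariance $I+o(1)$ in operator norm. The block covariance therefore has spectrum in $[1/2,2]$.

Take $q$ independent blocks. For each $i\le N$, independently shuffle the positions of the $i$th satellites of these blocks. This uses at most $3qN\le p$ coordinates; let the others be independent standard normal. We have defined a prior on $\Sigma$. Write $\hat b_{bi}$ for the estimate at satellite $i$ of block $b$.

The root of a block is $8^{-3}N^{-1/2}$ times the sum of its leaves, plus independent noise. The satellite–leaf covariance $B(I-B^TB)^{-1}$ has row sums $\theta(1+o(1))$. Hence the coefficient in the simple regression of root $b$ on satellite $(b,i)$ is
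$$\gamma_0w_{bi},\qquad\text{where }\gamma_0=8^{-3}\theta/\sqrt N\text{ and }w_{bi}=1+o(1)\text{ uniformly}.\tag{6}$$

**(b) A satellite is nearly independent of its block.** Fix $i$. Let $V$ be the data column of satellite $i$. Let $W$ consist of the other data columns of its block and the other rows $B_-$ of $B$. We show that $\chi^2=\chi^2(P_{WV}\|P_W\otimes P_V)\to0$.

Given $B_-$ and the leaves, the remaining columns are independent of $V$ and can be omitted. Let $a$ be row $i$ of $B$, and put $\Gamma=(I-B_-^TB_-)^{-1}$ and $t_a=a^T\Gamma a\le2d\epsilon^2$. Relative to $N(0,\Gamma)\otimes N(0,1)$, one observation $(x,v)$ of the leaves and the satellite has joint and marginal densities
$$\sqrt{1-t_a}\,e^{va^Tx},\qquad\sqrt{1-t_a}\,e^{(a^Tx)^2/2},\qquad\sqrt{1-t_a}\,e^{t_av^2/2}.$$

Apply Jensen's inequality to the two mixtures in the denominator of $1+\chi^2$. This gives $1+\chi^2\le E\,U^n$, where $a,a',a''$ are conditionally i.i.d. given $B_-$, $t$ is an independent copy of $t_a$, and
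$$\begin{aligned}U^2&=\frac{(1-t_a)(1-t_{a'})}{(1-t_{a''})(1-t)}\Big\{E_{x,v}\,e^{v(a+a')^Tx-(a''^Tx)^2/2-tv^2/2}\Big\}^2\\&\le\frac{(1-t_a)(1-t_{a'})}{(1-t_{a''}^2)(1-t)(1+t-t_{a+a'})}.\end{aligned}$$
The inequality follows by evaluating the Gaussian determinant with a Schur complement. Thus $\log U\le a^T\Gamma a'+Cd^2\epsilon^4$.

The vector $z=\Gamma a'$ is nonnegative, with $\|z\|_\infty\le2\epsilon$ and $\|z\|_1\le2d\epsilon$. Given $B_-$, row $a$ chooses independently in each group a uniform leaf whose column is not full. There are at least $dh/2$ such leaves. By convexity of the exponential,
$$E_a\,e^{na^Tz}\le\exp\Big\{\frac2{dh}\sum_l(e^{n\epsilon z_l}-1)\Big\}\le\exp\{2e^{2n\epsilon^2}/h\}\to1.$$
Since $nd^2\epsilon^4\to0$, the claim follows.

**(c) Comparison of biases.** For fixed $\Sigma$, let $L_b$ be the likelihood ratio for the vector $\beta$ equal to $\epsilon$ at root $b$ and zero elsewhere. Let $L_{bi}$ be its null conditional expectation given the response and the column of satellite $(b,i)$. By (6), $L_{bi}$ is the likelihood ratio for the single coefficient $\epsilon\gamma_0w_{bi}$ at that satellite. Write $\operatorname{Av}$ for averaging over $b$, $i$ and the prior.

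Apply Lemma 1(i) to the roots, with $u_b$ the normalized indicator of the satellites of block $b$. This gives
$$|\operatorname{Av}E_0[L_b\hat b_{bi}]|\le2\rho/\sqrt{nsN}.\tag{7}$$
For each $i$, apply Lemma 1(ii) to the $i$th satellites, with $u_j=e_j$. By (3),
$$\operatorname{Av}E_0[L_{bi}\hat b_{bi}]=(1+o(1))\epsilon\gamma_0.\tag{8}$$

To compare the left sides, fix $i$ and put $\zeta_b=L_b-L_{bi}$. This has conditional mean zero given $V_b$ and the response. Gaussian hypercontractivity, applied to Mehler's expansion, gives $\|L_\beta\|_{L^{40}}\le\|L_{39\beta}\|_{L^2}$. By (5), $\|\zeta_b\|_{L^{40}}\le2n^{0.01}$.

Replace $\zeta_b$ by $\zeta_b1\{|\zeta_b|\le n^{0.1}\}$ and recenter conditionally. The new variable is bounded by $2n^{0.1}$, and differs from $\zeta_b$ by $O(n^{-1.7})$ in $L^2$.

Condition on the response, the randomization of $\hat b$, and the shuffles for indices other than $i$. By (b), Lemma 2 applies, and $\hat b$ is a function of $\mathcal D$. Since $E_0\hat b_j^2\le\rho^2/n$ for every $j$, the Cauchy–Schwarz inequality gives
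$$|\operatorname{Av}E_0[(L_b-L_{bi})\hat b_{bi}]|\le\frac{C\rho}{\sqrt n}\Big(\frac{n^{0.1}}{\sqrt q}+n^{-1.7}\Big)\le\frac{C\rho}{\sqrt{nsN}},$$
where we used $sN\le n^{1.6}$. Together with (7) and (8), this yields
$$\rho/\sqrt n\ge c\,\epsilon\gamma_0\sqrt{sN}\ge c\,d\sqrt s\,\epsilon^2\ge c\,r_n(s_1)\log n.\qquad∎$$

### 4.3 Proof of Theorem 2

**(a) The prior.** Put
$$d=\lfloor s_1/3\rfloor,\quad m=d\wedge\lfloor\sqrt s\rfloor,\quad g=\lfloor s/m\rfloor\ge m,\quad N=dg\le n,\quad\epsilon=n^{-1/2}.$$
Take $m$ groups of $g$ *sources*, and $N$ satellites. Independently join each satellite to one uniform source in each group. Condition on the following event: every source has degree at most $2d$, and every two sources have at most $2d/m+\log^2n$ common neighbors. By Bernstein's inequality and (3), this event has probability tending to one.

Place satellite 1 at coordinate 1, and the other vertices at uniformly random distinct coordinates. Let $B$ be $\epsilon$ times the symmetric adjacency matrix, let $\Sigma$ be the correlation matrix of $(I-B)^{-1}$, and let $\beta$ be $\epsilon$ times the indicator of the sources. Since $\|B\|_1\le2d\epsilon\to0$, we have $P_{\Sigma,\beta}\in\mathcal G_1$.

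Write the covariance of $(X,Y)$ as $I+\Delta$. For a set $O$ of $\ell$ covariates, let a subscript $O$ denote the principal submatrix on $O$ and $Y$. The matrix $B^2$ has row sums at most $2dm\epsilon^2\le m\epsilon$, and $O$ spans at most $\ell m$ edges. The Neumann series therefore gives
$$0\le\Delta_{jk}\le2\epsilon,\qquad\sum_{j,k}(\Delta_O)_{jk}\le C\ell m\epsilon,\qquad\|\Delta\|_2^2\le\frac{C(dm+s)}n.\tag{9}$$

For a source $j$, the degree conditions give $\|B^2e_j\|_2^2\le10d^2\epsilon^4\log^2n\le1/n$. For a satellite, $\|B^2e_j\|_2^2\le2dm^2\epsilon^4\le1/n$. Extend $B$ by zero to the $Y$ coordinate, and let $F$ be the entrywise positive part of $\Delta-B$. It follows that
$$\|F_O\|_F^2\le C\ell/n.\tag{10}$$

**(b) The other vertices are hidden.** Let $L,L'$ be the likelihood ratios, relative to $N(0,I_{p+1})$, of two independent draws from the prior. Condition on their positions, and let $O$ be their set of $\ell\ge1$ common covariates. Integrating out the other coordinates and using (4),
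$$E_0[LL']=\det(I-\Delta_O\Delta'_O)^{-n/2}.$$

For $\|Z\|_2\le1/2$ we have $-\log\det(I-Z)\le\operatorname{tr}Z+\|Z\|_F^2$. By (9),
$$\|\Delta_O\Delta_O'\|_F^2\le C\ell m(dm+s)/n^2\le C\ell/n.$$
Also $\Delta\le B+F$ and $F\le\Delta$ entrywise. Using (10), we obtain
$$E_0[LL']\le\exp\Big\{C\ell+\frac n2\operatorname{tr}(B_O\Delta'_O)+\frac n2\operatorname{tr}(\Delta_OB'_O)\Big\}.$$

Fix $\Delta'$. Before conditioning on degrees, the choices defining $B$ are independent, and each possible edge has probability $1/g$. By (9), an edge contributes at most $4$ to $n\operatorname{tr}(B_O\Delta_O')$, and all possible edges together contribute at most $C\ell m$. Hence
$$E\exp\{n\operatorname{tr}(B_O\Delta'_O)\}\le2e^{C\ell m/g}\le2e^{C\ell},$$
where the factor 2 accounts for the conditioning. By the Cauchy–Schwarz inequality, the average of $E_0[LL']$ over both graphs is at most $e^{C\ell}$.

Let $\bar L$ be the prior average of $L$, and let $\bar L_1$ be its null conditional expectation given column 1 and the response. When $O=\{1\}$, the average of $E_0[LL']$ equals $E_0\bar L_1^2$. Each graph has at most $2N$ vertices, so
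$$E_0(\bar L-\bar L_1)^2\le\sum_{h\ge1}e^{C(h+1)}\Big(\frac{4N^2}{p-1}\Big)^h\le\frac{CN^2}p\le\frac CN.\tag{11}$$

**(c) Comparison of biases.** All satellites have coefficient zero and are exchangeable under the random graph. Equivariance and the risk bound for their indicator give
$$\sqrt n\,|E_0[\bar L\hat b_1]|\le\rho/\sqrt N.$$

On the other hand, $\bar L_1$ is a mixture of likelihood ratios of the models $P_{I,ae_1/\sqrt n}$, where $a=\sqrt n(\Sigma\beta)_1\in[m\epsilon/2,2m\epsilon]$. Equivariance, Lemma 1(ii) and (3) give $\sqrt nE_0[\bar L_1\hat b_1]\ge m\epsilon/4$.

By (11), these two means differ by at most $C\rho/\sqrt N$. Thus $\rho\ge cm\epsilon\sqrt N\ge c\sqrt{sdm/n}$. ∎

### 4.4 Proof of Theorem 3

Suppose that such an estimator exists. Since $\rho\ge c$, we have $s_0\wedge s_1\to\infty$. Put $\eta=\gamma/3$ and
$$\epsilon=n^{-1/2-2\eta},\quad k=\lfloor(s_0\wedge s_1)/2\rfloor,\quad k'=\lfloor s_1/2\rfloor,\quad h=\lfloor s_0/(2k)\rfloor,\quad a=k\epsilon.$$
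Then $a\to0$ and $hk'\le n$, and the assumed risk bound gives
$$\rho=o(a\sqrt{hk'}).\tag{12}$$
We construct a test for Assumption 3 with $J=n(k+k'-1)$.

**(a) The reduction.** Let $\varphi$ be the standard normal density and $\nu=1/\log n$. Replace each entry 1 by a draw from $\varphi(x-\nu)$. Replace each entry 0 by a draw from the density proportional to $\{2\varphi(x)-\varphi(x-\nu)\}_+$, using rejection sampling. A fair bit becomes standard normal up to total variation error $\exp(-c\log^2n)$.

Up to total error $o(1)$, all columns are now independent $N(0,I_n)$, except that planted columns have a common mean of norm $\nu\sqrt\kappa$. Divide the parts into $n$ batches of $k+k'-1$ parts, and process each batch independently as follows. Put $\epsilon'=\epsilon/(1+\epsilon)$.

1. Draw a Haar orthogonal matrix $O$ and $\chi^2\sim\chi_n^2$, and set $t=\sqrt{\epsilon'}\chi/(\nu\sqrt\kappa)$. We have $t\le1$ except with exponentially small probability. Replace each column $x$ by $O(tx+\sqrt{1-t^2}z)$, with a fresh $z\sim N(0,I_n)$. The planted mean becomes $\sqrt{\epsilon'}U$, with $U\sim N(0,I_n)$.
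2. Draw $V\sim N(0,(1+\epsilon)I_n)$. Add $\epsilon'V$ to every column, and adjoin $V$ as column 1.
3. Draw a response $Y\sim N(0,I_n)$. Add $aY/\sqrt n$ to every column, and a further $Y/\sqrt n$ to every column in the first $k$ parts.

Under $H_1$, call column 1 together with the planted columns the *planted block*. After step 2, its rows have covariance $\Psi=I+\epsilon\mathbf 1\mathbf 1^T$. After step 3, their conditional mean is $\mu Y_i$, where $\mu=\Psi\mathbf 1_S/\sqrt n$ and $S$ is the set of planted columns in the first $k$ parts. The regression coefficient of the response on this block is
$$\beta^\circ=(\Psi+\mu\mu^T)^{-1}\mu=\frac{\mathbf 1_S}{\sqrt n\,(1+\mu^T\Psi^{-1}\mu)}.$$
The block thus has $k'$ satellites with coefficient zero, including column 1.

4. Adjoin $n^2-1$ independent centered Gaussian columns with the variance of column 1. Pad with standard normal columns to dimension $p-(h-1)(k+k')$.
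5. Adjoin $h-1$ independent blocks with covariance $\Psi+\mu\mu^T$. Add their linear predictors, each with coefficient $\beta^\circ$, to the response. Run the estimator and record $\sqrt n\hat b_1$.

**(b) The unwanted shifts are negligible.** Steps 2 and 3 also shift at most $n^{5/2}$ unplanted columns. These shifts have bounded Euclidean norms, except with exponentially small probability. By equivariance, we may shuffle the affected columns among the at least $p/2$ padding columns.

Condition on $Y$, $V$ and all remaining columns. The chi-square divergence of the shuffled collection from independent standard normals is at most $Ee^{CZ}-1$, where $Z$ is the overlap of two independent placements. This is at most $\exp(Cn^5/p)-1=O(n^{-3})$. Removing the unwanted shifts in all $n$ batches therefore costs $o(1)$ in total variation.

**(c) The test.** Under $H_1$, each batch is now a sample from a member of $\mathcal G_1$ with $hk'$ satellites. These are equivalent under permutations that preserve the distribution. The recorded value has mean at most $\rho/\sqrt{hk'}=o(a)$ in absolute value, by (12).

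Under $H_0$, the data before step 5 follow $P_{\Sigma,\beta}$ with diagonal $\Sigma$ and $\beta=ae_1/(\Sigma_{11}\sqrt n)$. Regard step 5 as an estimator for these data. It is equivariant and satisfies the risk hypothesis of Lemma 1 at sparsity $\lfloor s/2\rfloor$. Apply Lemma 1(ii) to the $n^2$ columns with variance $\Sigma_{11}=1+o(1)$. By (3), the recorded value has mean $a(1+o(1))$.

Under either hypothesis, the $n$ recorded values are independent with variance at most $\rho^2$. Their average has standard deviation at most $\rho/\sqrt n=o(a)$. Comparing it with $a/2$ gives a consistent polynomial-time test, contradicting Assumption 3. ∎

### 4.5 Proof of Theorem 4

It suffices to treat one order of the folds. Write $\lambda=\lambda_n$ and $\delta=\bar\beta-\hat\beta$. Expectations are conditional on earlier folds. The high-probability bounds below hold jointly with probability at least $1-Cp^{-2}$.

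We use the following inequality (Götze, Sambale and Sinulis, 2021, Corollary 1.4). For $\alpha\in\{1,2/3\}$, an average of $m$ independent centered variables with bounded $\psi_\alpha$ norms exceeds $t$ in absolute value with probability at most $2\exp[-c\min\{mt^2,(mt)^\alpha\}]$. Since $\log^2p\le n$, polynomially many in $p$ averages of products of at most three sub-gaussian variables are all within $C\lambda$ of their means.

**Step 1.** The empirical score at $\bar\beta$ has maximum norm at most $A_1\lambda/2$. The Lasso error therefore lies in the cone $\|h\|_1\le4\sqrt{s_0}\|h\|_2$.

For $h$ in this cone with $\|h\|_2=O(\sqrt{s_0}\lambda)$, we have $\max_i|X_i^Th|=O(s_0\tau_n)=o(1)$. The bound on $\phi_3$ and entrywise concentration of the empirical second moments show that the loss exceeds its linearization by at least $\|h\|_2^2/(4K)$. Convexity and the Lasso basic inequality then bound the error by $C\sqrt{s_0}\lambda$. Keeping the largest entries and projecting at most doubles it. Hence
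$$\|\delta\|_0\le2s_0,\qquad\|\delta\|_2\le C\sqrt{s_0}\lambda,\qquad\|\delta\|_1\le Cs_0\lambda.$$
Put $H'=E[\hat\phi_2XX^T]$. Taylor's formula and sub-gaussian moment bounds give
$$\|H'-H\|_2\le C\|\delta\|_2,\qquad\|E[\hat\phi_1X]+H'\delta\|_2\le C\|\delta\|_2^2.\tag{13}$$
In particular, $\lambda_{\min}(H')\ge1/(2K)$.

**Step 2.** Concentration and (13) make $M^*e_j$ feasible. Thus $h_j=v_j-M^*e_j$ satisfies $\|h_j\|_1\le2\sqrt{s_1}\|h_j\|_2$, and
$$\frac{\|h_j\|_2^2}{2K}-C\lambda\|h_j\|_1^2\le h_j^T\hat Hh_j\le C\lambda(\|h_j\|_1+\sqrt{s_0}\|h_j\|_2).$$
It follows that $\|h_j\|_2^2\le C(s_0+s_1)\lambda^2\le\lambda$. Expanding $h_j^THh_k$ gives
$$M^*_{jk}=e_k^Tv_j+e_j^Tv_k-v_j^THv_k+O(\lambda).\tag{14}$$

**Step 3.** Let $g_{jk}=E[\hat\phi_3Z_jZ_kX]$, so that $\|g_{jk}\|_2\le C$. The bound on $\phi_4$ gives
$$v_j^THv_k=E[\hat\phi_2Z_jZ_k]+g_{jk}^T\delta+O(\|\delta\|_2^2).\tag{15}$$
Soft-thresholding ensures that $\|\hat g_{jk}-g_{jk}\|_\infty\le C\lambda$ and $\|\hat g_{jk}\|_2\le\|g_{jk}\|_2$.

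**Step 4.** The definition of $u_t$ and the eigenvalue bound imply $w_t^T(g-H'u_t)\le0$. The coordinates of $g-Q_tu_t$ have bounded conditional sub-exponential norms. Put $\Phi_t=\sum_l\cosh(\lambda D_{t,l})$. From
$$\cosh(x+y)\le\cosh x+y\sinh x+y^2e^{|y|}\cosh x,$$
we obtain $E[\Phi_t\mid\text{past}]\le(1+C\lambda^2)\Phi_{t-1}$.

At the end of the fold, $E\Phi_t\le p^C$. Markov's inequality gives $\|D_t\|_\infty\le Cn\lambda$ with probability at least $1-p^{-4}$. The same argument applies to the martingale $\sum_t(Q_t-H')u_t$. Thus, for all $j,k$,
$$\|\bar u_{jk}\|_2\le C,\qquad\|H'\bar u_{jk}-g_{jk}\|_\infty\le C\lambda.$$

**Step 5.** By the last display and (13),
$$-E[\hat\phi_1\bar u_{jk}^TX]=g_{jk}^T\delta+O(s_0\lambda^2).$$
Combining this with (14), (15) and concentration gives $\|T-M^*\|_{\max}\le A_4\lambda$. After thresholding, $\Delta=\hat M-M^*$ is symmetric, vanishes outside the support of $M^*$, and has entries at most $C\lambda$ in absolute value. This proves (i).

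**Proof of (ii).** Let $\|\xi\|_2=1$. Since $\|\delta\|_2\le2K$ and $\|\hat M\|_2\le2K$ always hold, $\xi^T\hat b$ has conditional variance at most $C/n$ and bounded conditional bias. The exceptional event thus contributes $O(1/n)$ to the mean squared error. Outside it, (13) bounds the bias by
$$\|\Delta H\delta\|_2+Cs_0\lambda^2,\qquad\text{where }s_0\lambda^2=o(n^{-1/2}).$$

For Algorithm 1, part (i) gives $\|\Delta H\delta\|_2\le Cs_1\sqrt{s_0}\lambda^2$. Over $\mathcal P_1$ we also have
$$\|\Delta H\delta\|_2\le\max_j\|\Delta e_j\|_2\,\|H\delta\|_1\le C\sqrt{s_1}\,s_0\lambda^2.$$
These are the first two bounds.

For Algorithm 2 with $s_1>\sqrt{s_0}$, note that $2s_0\le k\le n/\log p$. Concentration over nets of $k$-sparse unit vectors, together with (13), gives
$$\|\hat H-H\|_{(k)}+\|M^*(\hat H-H)\|_{(k)}\le C\sqrt k\lambda.$$
Hence $M^*$ satisfies (2). For the selected $G$, now put $\Delta=G-M^*$. Then $\|\Delta\|_2\le\|\Delta\|_1\le Cs_1\lambda\le1$, and
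$$\Delta H=(G\hat H-I)-M^*(\hat H-H)-\Delta(\hat H-H).$$

If $u$ is a $k$-sparse unit vector, then $\|\Delta u\|_2\le1$ and $\|\Delta u\|_1\le\sqrt k$. Sorting its entries writes $\Delta u$ as a sum of $k$-sparse vectors whose norms total at most 2. Therefore $\|\Delta H\|_{(k)}\le C\sqrt k\lambda$.

The $k$ largest entries of $\Delta H\delta$ thus have norm at most $C\sqrt k\lambda\|\delta\|_2$. The other entries have norm at most
$$\frac{\|\Delta H\delta\|_1}{\sqrt k}\le\frac{Cs_1\lambda\sqrt{s_0}\|\delta\|_2}{\sqrt k}\le C\sqrt k\lambda\|\delta\|_2.$$
So $\|\Delta H\delta\|_2\le C\sqrt{ks_0}\lambda^2$, which is the third bound.

**Proof of (iii).** The conditional bias is now $o(n^{-1/2})$. Moreover, $\xi^T\hat MX\hat\phi_1$ differs from $\xi^TM^*X\phi_1(Y,X^T\bar\beta)$ by $O(\|\Delta\|_2+\|\delta\|_2)=o(1)$ in conditional $L^2$. Chebyshev's inequality gives the expansion on fold 6, and averaging the six orders gives the stated expansion.

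Both variables have bounded fourth moments. Hence $\hat V(\xi)=V+o_p(1)$, and Lyapunov's central limit theorem gives the coverage statement. ∎
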